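# How Far Can a Recourse Subsidy Backfire? Tight Bounds for Linear Classifiers When the System Re-Optimizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A system may withhold recourse so that its recommendations cannot be imitated. Chen, Estornell, Vorobeychik and Liu (2025) proposed subsidies as a remedy and proved that they raise the recourse rate when the set of revealed features is fixed. We determine how much of this guarantee survives when the system re-optimizes whom it serves. We assume a linear classifier, weighted ℓ₂ costs, a constant gain per recourse action, and a constant loss per manipulation.

Apart from one boundary value, subsidy levels fall into three ranges: weak, moderate and strong. In every dimension d ≥ 2, we find the exact worst-case ratio of recourse rates for every pair of such levels. It is zero within the weak range and within the moderate range. From weak to moderate it is p/(1−p), where p < 1 is the disclosure probability. In the moderate range we also characterize all attainable sequences of recourse and manipulation rates. When gain and loss are equal, the only restriction on the recourse rate there is that the fraction of agents not taking recourse can at most double.

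## 1 INTRODUCTION

A bank that tells a rejected applicant how to qualify also discloses a profile that it would approve. Other applicants who learn this profile may claim it without making any real change. Chen et al. (2025) show that this risk can lead a utility-maximizing system to withhold recourse. They propose that a third party pay a fraction of each agent's recourse cost. Under various assumptions, they prove that a larger subsidy raises the recourse rate and the system's utility, and lowers the social cost and its disparity between groups.

These results compare subsidy levels at a fixed revealed set. But the system controls what can be revealed, and a subsidy changes which agents it wants to serve. A regulator therefore needs to know which guarantees hold after the system responds.

**Overview of the Model.** We use the interaction of Chen et al. with the geometry of their main experiments: a fixed linear classifier and weighted ℓ₂ costs. The system gains g > 0 from each recourse action and loses ℓ > 0 from each manipulation. It observes the subsidy and chooses whom to serve. Each recommendation then becomes public with probability p.

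A subsidy is *weak* if faking one's own recommendation costs no more than carrying it out. It is *strong* if recourse is cheaper than every possible manipulation. Between these ranges it is *moderate*.

**Main Results.** The system's utility remains monotone, and moving to a strong subsidy never lowers the recourse rate (Theorem 1). For d ≥ 2, we establish the following limits.

- **Exact worst cases.** We compute the smallest factor by which a subsidy increase can multiply the recourse rate (Theorem 5). Any increase within the weak range or within the moderate range, however small, can remove almost all recourse. For p < 1, an increase from weak to moderate is safe for every population exactly when p ≥ 1/2.
- **A complete characterization at moderate levels.** Among sequences of outcomes with nonnegative utility, monotonicity of utility is the only constraint (Theorem 3, which also covers negative utility). The constructions remain valid for a system that is only nearly optimal.
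- **Arbitrary behavior at weak levels.** For p < 1, every sequence of recourse rates below an explicit constant is attainable (Theorem 4).
- **Welfare and fairness.** In a five-agent example with p = 1, a 20% subsidy strictly harms every agent and raises the social cost. Adding five more agents makes both disparity measures rise as well (Theorem 2).

Two features are necessary for a collapse. With one feature and favorable tie-breaking, a constant fraction of the recourse rate is always retained (Theorem 6).

## 2 RELATED WORKS

**Recourse.** Ustun et al. (2019) study recourse for linear classifiers. Tsirtsis and Gomez-Rodriguez (2020) select counterfactual explanations to maximize a decision maker's utility, and Fokkema et al. (2024) show that recourse can reduce accuracy. Our model and our measures of social cost and disparity come from Chen et al. (2025). They also observe experimentally that small subsidies can widen the gap in recourse rates between groups. Our results do not contradict their theorems for a fixed revealed set. They show how far those theorems extend.

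**Strategic Classification.** Agents best-respond as in Hardt et al. (2016) and manipulate by imitation as in Barsotti et al. (2022). Blum et al. (2026) study which role models a welfare-maximizing planner should reveal.

**Subsidies That Backfire.** The possibility of a harmful subsidy is not new. Hu et al. (2019) give examples in which a learner subsidizes one group, raises its threshold, and leaves both groups worse off. Olckers and Walsh (2023) show that making recourse more productive can harm applicants. Liu et al. (2020) find that subsidizing one group can reduce investment in others.

In our setting the classifier and each agent's recommended action stay fixed, and only the set of recipients changes. Our contribution is the matching bounds and the characterization, which to our knowledge are new. The form of the characterization is inspired by the Sonnenschein–Mantel–Debreu theorem (see Debreu, 1974), in which a few evident restrictions on excess demand turn out to be the only ones.

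## 3 PRELIMINARIES

Let f be a nonconstant linear classifier on ℝᵈ that accepts a closed half-space. Recourse and manipulation have costs

$$c_R(x,z)=\|w_R\odot(x-z)\|_2,\qquad c_M(x,z)=\|w_M\odot(x-z)\|_2,$$

where the weight vectors are positive and ⊙ is the coordinatewise product. All feature changes are feasible.

A *population* consists of n ≥ 1 rejected agents x₁,…,xₙ and finitely many approved agents. Features may repeat. The *target* zᵢ of agent i is the accepted point minimizing c_R(xᵢ,·). A subsidy α ∈ [0,1] multiplies recourse costs by 1−α.

**Normal Coordinates.** After an affine change of coordinates, c_M is Euclidean distance. The *depth* hᵢ of agent i is its distance to the decision boundary. Its target is xᵢ + hᵢv, where v is the c_R-shortest vector whose component along the normal into the accepted side is 1. Let a ≥ 0 be the length of the component of v parallel to the boundary, and set

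$$\mu=\sqrt{1+a^2},\qquad \lambda=(1-\alpha)\,c_R(0,v).$$

An agent of depth h pays λh to perform recourse, μh to fake its own target, and at least h for any manipulation.

**Definition 1 (Subsidy Ranges).** A level α is *strong* if λ < 1, *moderate* if 1 < λ < μ, and *weak* if λ ≥ μ and λ > 1.

We exclude the boundary value λ = 1 throughout. The moderate range is nonempty exactly when a > 0 and c_R(0,v) > 1.

For d ≥ 2, our constructions lie in a plane containing the directions of v and the normal. We give this plane orthonormal coordinates in which the accepted side is the upper half-plane and **an agent at (t,−h) has target (t+ah, 0)**.

## 4 INTERACTION WITH A RE-OPTIMIZING SYSTEM

Fix p ∈ (0,1] and write q = 1−p.

1. The subsidy α is announced.
2. The system chooses a set S of rejected agents to *serve*.
3. Each served agent reveals its target, and each approved agent reveals its features, independently with probability p. The revealed points form Z.
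4. Each rejected agent best-responds.

**Agents.** Let c_M(xᵢ,Z) be the distance from xᵢ to Z, which is infinite if Z is empty. Agent i takes recourse if

$$i\in S\quad\text{and}\quad \lambda h_i<\min\{1,c_M(x_i,Z)\}.$$

Otherwise it manipulates if c_M(xᵢ,Z) < 1, and does nothing if not. Its payoff is 1 minus its cost if it acts, and 0 otherwise.

This is the best-response rule of Chen et al., with ties between the two actions resolved toward manipulation. Their formula for the recourse rate also admits recourse toward other agents' revealed points. We follow their best-response rule, under which an agent needs its own recommendation.

We say that agent i *can afford* recourse if λhᵢ < 1, and that it *reaches* z if c_M(xᵢ,z) < 1. A point z *tempts* it if c_M(xᵢ,z) ≤ λhᵢ < 1.

**System.** Let r(S,α) and m(S,α) be the expected fractions of rejected agents who take recourse and who manipulate. The system maximizes

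$$u(S,\alpha)=g\,r(S,\alpha)-\ell\,m(S,\alpha)$$

over all S. Up to normalization, this is the true-positives-minus-false-positives objective when the qualification probability is (1+g)/2 on the accepted side and (1−ℓ)/2 on the rejected side. A perfect classifier has g = ℓ = 1. A set is *δ-optimal* if its utility is within δ of the maximum.

Except in Theorem 2, the classifier, the costs, p, g and ℓ are arbitrary and fixed. Our constructions choose only the population.

## 5 SYSTEM UTILITY AND THE GUARANTEES THAT SURVIVE

We begin with what a regulator can count on. All proofs appear in the appendices.

**Theorem 1 (Guarantees Under Re-Optimization).** Let α < α′. Let (r,m,u) and (r′,m′,u′) be the rates and utilities of any optimal sets at these levels.

- (a) u′ ≥ u, and 1−r′ ≤ (1+ℓ/g)(1−r).
- (b) If α′ is strong, then r′ ≥ r+m. If in addition α is weak, then qr′ ≥ r.
- (c) If α is weak and α′ is moderate, then qr′ ≥ pr.

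Part (c) has a simple explanation. Under a weak subsidy, a served agent is lost whenever its own target becomes public. A moderate subsidy removes this loss. The system may then switch to other agents, but only if enough of them take recourse to match that gain.

## 6 COST OF THE SYSTEM'S RESPONSE

Following Chen et al., the social cost of a revealed set Z is

$$(1-\alpha)\sum_i\Big(\min_{z\in Z}c_R(x_i,z)-c_R(x_i,z_i)\Big).$$

The *disparity* of a quantity is the absolute difference of its values on two groups.

**Theorem 2 (A Subsidy That Harms Every Agent).** Let d = 2 and p = g = ℓ = 1. There are a linear classifier, weighted ℓ₂ costs and five agents such that, for any choice of optimal sets, raising α from 0 to 1/5

- strictly lowers every agent's payoff,
- lowers the recourse rate from 3/5 to 2/5, and
- raises the social cost from below 1.8 to above 2.4.

A second group of five agents can be added so that the recourse-rate disparity rises from 0 to 3/5 and the social-cost disparity also rises.

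Without the subsidy, the system serves three agents and tolerates two imitators. The subsidy makes recourse affordable for the imitators, although they still prefer to imitate. The system now does better by serving them and withholding recourse from the original three.

## 7 THE LIMITS OF SUBSIDIES

We next ask which outcomes can occur along an entire sequence of subsidy increases.

**Definition 2 (Attainable Sequence).** Fix α₁ < ⋯ < α_k. A sequence of pairs (rⱼ,mⱼ) is *attainable* if, for every ε > 0, there is one population in which, for every j, every optimal set at αⱼ has recourse and manipulation rates within ε of rⱼ and mⱼ. Attainability of other quantities is defined in the same way.

**Theorem 3 (Characterization for Moderate Subsidies).** Let α₁ < ⋯ < α_k be moderate. Let rⱼ,mⱼ ≥ 0 with rⱼ+mⱼ ≤ 1, and put uⱼ = grⱼ − ℓmⱼ. The sequence (rⱼ,mⱼ) is attainable if and only if

$$-\ell\min_j(r_j+m_j)\ \le\ u_1\le u_2\le\cdots\le u_k.\tag{1}$$

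Moreover, if (1) holds, then for every ε > 0 there are δ > 0 and arbitrarily large populations in which all δ-optimal sets have the prescribed rates to within ε.

The first inequality in (1) is automatic when u₁ ≥ 0. In that case, the system's own utility is the only thing that constrains the effect of a subsidy.

**Corollary 1 (Recourse Rates and Disparities).** Let α₁ < ⋯ < α_k be moderate.

- (a) A sequence of recourse rates r₁,…,r_k ∈ [0,1] is attainable if and only if 1−rⱼ ≤ (1+ℓ/g)(1−rᵢ) for all i < j.
- (b) Every sequence in [0,1] is attainable as the recourse-rate disparity of two groups whose shares are arbitrarily close to ℓ/(g+ℓ) and g/(g+ℓ).

For example, when g = ℓ, the recourse rate can alternate between nearly 1/2 and nearly 0 any number of times. A rate of 90% can fall to about 80%, and no further.

The weak range contains the common case in which manipulation costs a fixed fraction of subsidized recourse. Arbitrary oscillation occurs there too.

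**Theorem 4 (Oscillation Under Weak Subsidies).** Let d ≥ 2 and p < 1, and let α₁ < ⋯ < α_k be weak. Every sequence of recourse rates in [0,r\*] is attainable, where

$$r^*=\frac{q\ell}{\ell+q(g+\ell)}.$$

One further construction completes the worst-case analysis.

**Theorem 5 (Exact Worst-Case Effect of a Subsidy).** Let d ≥ 2 and α < α′. The infimum of r′/r, over all populations and optimal sets with r > 0, is as follows.

| | α′ weak | α′ moderate | α′ strong |
|---|:-:|:-:|:-:|
| **α weak** (p < 1) | 0 | p/(1−p) | 1/(1−p) |
| **α moderate** | – | 0 | 1 |
| **α strong** | – | – | 1 |

If p = 1 and α is weak, then r = 0 in every population.

Chen et al. use p = 0.7 in their experiments. At that value, moving from a weak to a moderate subsidy multiplies the recourse rate by at least 7/3, and this factor cannot be improved.

Finally, Chen et al. develop their subsidy results for univariate features, viewing a multivariate classifier through its score. That reduction loses the collapse described above.

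**Theorem 6 (No Collapse with One Feature).** Let d = 1 and α < α′. If an optimal set at α has recourse rate r, then some optimal set at α′ has recourse rate at least gr/(2(g+ℓ)).

## 8 CONCLUSION

In the model studied here, the guarantees of a subsidy depend on which threshold it crosses. With at least two features and p < 1, an increase protects the recourse rate in every population only in two cases: it ends in the strong range, or it passes from weak to moderate and p ≥ 1/2.

These are worst-case statements, and they do not say how often reversals occur in practice. We have not characterized all attainable sequences in the weak range, or treated gains and losses that vary among agents.

## A Proofs for Section 5

### A.1 Basic Facts

An agent's *contribution* is g, 0 or −ℓ, according to whether it takes recourse, does nothing or manipulates. When comparing sets or subsidy levels, we use the same disclosure coin for each agent. The following facts come directly from the best-response rule.

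**(F1)** With Z fixed, an agent's contribution cannot fall when α rises or when the agent is added to S. With α and its membership in S fixed, its contribution cannot rise when Z grows.

**(F2)** Suppose that replacing S by S̃ never lowers any agent's contribution. Each changed action then gains at least min(g,ℓ). So if S is δ-optimal, S̃ is also δ-optimal, and their rates differ by at most δ/min(g,ℓ). In particular, deleting from an optimal set the agents who cannot afford recourse preserves optimality and both rates.

**(F3)** Populations can be translated along the boundary until no agent reaches a target or approved point of another population. The total utility nu of their union is then the sum of their total utilities.

We write u_∅ for the utility of serving nobody. It does not depend on α.

### A.2 Proof of Theorem 1

Let S and S′ be the optimal sets at α and α′, and let λ′ correspond to α′.

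**(a)** By (F1), u′ ≥ u(S,α′) ≥ u. Hence gr′ ≥ u′ ≥ u ≥ gr − ℓ(1−r), which rearranges to the second claim.

For the remaining parts we need an observation about weak α. For i ∈ S, let Eᵢ be the event that i can afford recourse at α and that no point revealed by another agent tempts it at α. This event is independent of i's own coin. Put P = (1/n) Σ_{i∈S} Pr[Eᵢ].

Agent i can take recourse only on Eᵢ. On that event it takes recourse if it does not reveal its target. It manipulates if it does, because μhᵢ ≤ λhᵢ < 1. Thus

$$r=qP,\qquad m\ge pP.\tag{2}$$

**(b)** Here λ′ < 1. An agent with λ′h ≥ 1 has h > 1, so it does nothing at either level. An agent with λ′h < 1 takes recourse at α′ whenever it is served, since every manipulation costs at least h > λ′h. An optimal set at α′ therefore serves all agents of the second kind. These include everyone who acts at α, so r′ ≥ r+m. If α is weak, (2) gives r′ ≥ P, and so qr′ ≥ r.

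**(c)** Keep S and raise the subsidy to α′. An agent's own target no longer tempts it. Whenever Eᵢ occurs and i reveals its target, its contribution therefore changes from −ℓ to g. No contribution falls, so

$$u'\ge u(S,\alpha')\ge u+(g+\ell)pP\ge u_\varnothing+(g+\ell)pP.$$

Now compare S′ with the empty set. An agent that does not take recourse under S′ contributes no more than under the empty set, because the revealed set has only grown. An agent that takes recourse contributes at most g+ℓ more. Hence

$$u'\le u_\varnothing+(g+\ell)r'.$$

It follows that r′ ≥ pP, and (2) gives qr′ ≥ pr. ∎

## B Proof for Section 6

**Proof of Theorem 2.** We work in the original coordinates. Let f accept a point when its two coordinates have nonnegative sum, and take

$$w_R=(1/16,\,1/8),\qquad w_M=(1/12,\,1/24).$$

Optimal recourse moves in direction (4,1). Place three agents at A = (−12,−3) and two at B = (−4,−16), with no approved agents. Their targets are z_A = (0,0) and z_B = (12,−12). The unsubsidized costs, to three decimals, are:

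| | c_R to z_A | c_R to z_B | c_M to z_A | c_M to z_B |
|---|:-:|:-:|:-:|:-:|
| A | 0.839 | 1.875 | 1.008 | 2.035 |
| B | 2.016 | 1.118 | 0.745 | 1.344 |

Agents at A never manipulate. Agents at B manipulate at both levels whenever z_A is revealed, since 0.745 < 0.8·1.118.

At α = 0, agents at B cannot afford recourse. Serving j ≥ 1 agents at A gives total utility j−2, and serving none gives 0. So all three are served. The payoff is above 0.16 at A and above 0.25 at B. The social cost is at most 2(c_R(B,z_A) − c_R(B,z_B)) < 1.8.

At α = 1/5, revealing z_A still gives total utility at most 1. Serving exactly the two agents at B gives 2 and is the unique optimum. The payoff is now 0 at A and below 0.11 at B. The social cost is 3·0.8·(c_R(A,z_B) − c_R(A,z_A)) > 2.4.

For the second group, place three agents at (−12,−3) and two at (−16,−4), and translate all five by (1000,−1000). They share one target and never manipulate. Three take recourse at α = 0, and all five do at α = 1/5. Their social cost is zero at both levels. The claims about disparities follow. ∎

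## C Proofs for Section 7

Write λ₁ > ⋯ > λ_k for the values of λ at α₁ < ⋯ < α_k, and set λ_{k+1} = 1.

### C.1 Building Blocks for Moderate Subsidies

Define two pairs of rates, both with zero utility:

$$\mathrm{on}=\Big(\frac{\ell}{g+\ell},\frac{g}{g+\ell}\Big),\qquad \mathrm{off}=(0,0).$$

Call a sequence of k pairs *basic* if, for some J ∈ {1,…,k+1}, it equals (1,0) at every j ≥ J and satisfies one of the following:

- (i) it equals (0,1) at every j < J;
- (ii) at each j < J it equals on or off, in any pattern.

**Lemma 1.** Fix moderate levels, a basic sequence and ε > 0. There is δ > 0 such that, for every sufficiently large integer T, some population with (1−ε)T ≤ n ≤ (1+ε)T has the following property. For each j, every δ-optimal set at αⱼ has rates within ε of the j-th pair.

**Proof.** Put λ₀ = μ and choose νᵢ ∈ (λᵢ,λ_{i−1}) for i = 1,…,k+1. Then 1 < νᵢ < μ, and λⱼ < νᵢ exactly when j ≥ i.

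*Type (i).* Put T rejected agents at (0,−1/μ). Put T approved agents directly above them at distance ν_J/μ < 1. At levels j < J, the approved point tempts everyone and is revealed with probability 1−q^T, whatever the system does. At levels j ≥ J, serving everyone gives utility g. Every δ-optimal set then has r ≥ 1−δ/g, and m ≤ 1−r.

*Type (ii).* We proceed in four steps.

**Step 1: Positions.** Let O = (0,0) and τ = a/μ, so that τ² + μ⁻² = 1. Call a boundary point (t,0) *remote* if t ≥ τ. Choose s > 0 with

$$\lambda_J/\nu_J<\sqrt{s^2+\nu_J^{-2}}<1.$$

Then s < τ < a/ν_J. For 1 ≤ i < J, put

$$\eta_i=\frac{\tau}{a+\sqrt{\nu_i^2-1}}<\frac1\mu.$$

There are no approved agents. The rejected agents have the following types, where 1 ≤ i < J.

| Type | Position | Target |
|---|---|---|
| H | (−τ, −1/μ) | O |
| C | (−s, −1/ν_J) | (a/ν_J − s, 0), strictly right of O |
| Dᵢ | (0, −1/νᵢ) | (a/νᵢ, 0), remote |
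| Uᵢ | (τ − aηᵢ, −ηᵢ) | (τ, 0), remote |

At level j they behave as follows.

- **H** can afford recourse. It reaches no point (t,0) with t ≥ 0, so it never manipulates.
- **C** can afford recourse exactly when j ≥ J. It reaches O, but O does not tempt it when j ≥ J. It reaches no remote point, since its depth exceeds 1/μ and its first coordinate is negative. Its own target is at distance μ/ν_J > 1.
- **Dᵢ** can afford recourse exactly when j ≥ i. Its distance to O is 1/νᵢ, which is below both 1 and its recourse cost. So it manipulates whenever O is revealed. It reaches no remote point.
- **Uᵢ** can afford recourse. Its first coordinate equals ηᵢ√(νᵢ²−1), so its distance to O is νᵢηᵢ. Thus O tempts it exactly when j < i. Remote points are at distance at least μηᵢ and never tempt it.

**Step 2: Reduction to one decision.** Fix j < J and a set S. Form S̃ by deleting the agents who cannot afford recourse, and adding all agents of the types Uᵢ and of the types Dᵢ with i ≤ j.

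The added agents reveal only remote points, and these affect no action under S̃. By (F1), no contribution falls. By (F2), it is enough to analyze sets of the form S̃, at the price of an error δ/min(g,ℓ) in the rates.

The only remaining decision is how many agents of type H to serve. Each one served contributes g. The contributions of the other types are:

| Type | O hidden | O revealed |
|---|:-:|:-:|
| C, and Dᵢ with i > j | 0 | −ℓ |
| Dᵢ with i ≤ j, and Uᵢ with i > j | g | −ℓ |
| Uᵢ with i ≤ j | g | g |

**Step 3: Multiplicities.** Use ⌊β_X T⌋ agents of each type X. By the table, revealing O costs the system TΛⱼ + O(1), where

$$\Lambda_j=\ell\beta_C+\ell\sum_{i<J}\beta_{D_i}+g\sum_{i\le j}\beta_{D_i}+(g+\ell)\sum_{j<i<J}\beta_{U_i}.$$

Use the same formula to define Λ₀. Set β_C = g/(g+ℓ) and β_H = Λ₀/g, and let Δⱼ = gβ_H − Λⱼ. Then Δ₀ = 0 and

$$\Delta_j-\Delta_{j-1}=(g+\ell)\beta_{U_j}-g\beta_{D_j}.$$

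Fix a small ζ > 0. We can choose nonnegative β_{Uⱼ} and β_{Dⱼ}, each O(ζ), so that Δⱼ = ζ at the on levels and Δⱼ = −ζ at the off levels. Then β_H = ℓ/(g+ℓ) + O(ζ) and n = T(1+O(ζ)) + O(1). The implied constants depend only on k, g and ℓ.

**Step 4: Nearly optimal sets.** Let j < J and N = ⌊β_H T⌋. If a fraction x of type H is served, then O is revealed with probability π = 1−q^{xN}, where 0⁰ = 1. Concavity gives π ≥ x(1−q^N) ≥ x − o(1) as T → ∞. Up to a term independent of x, the total utility divided by T is

$$g\beta_Hx-\Lambda_j\pi+o(1)=\Delta_jx-\Lambda_j(\pi-x)+o(1),$$

uniformly in x.

Let x\* = 1 at an on level and x\* = 0 at an off level. At x\* we have π−x = o(1). For small ζ and large T we have n ≤ 2T, so comparison with x\* shows that a δ-optimal set satisfies

$$\zeta|x-x^*|+\Lambda_j(\pi-x)\le 2\delta+o(1).$$

The second term is at least −o(1), and Λⱼ ≥ ℓβ_C. Hence both x and π are within O(δ/ζ) + o(1) of x\*. The rates are (β_H x, β_C π) + O(ζ) + o(1), so they approach on or off as prescribed.

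At a level j ≥ J, serving exactly the types H and C makes all of them take recourse. This gives utility at least g − O(ζ) − o(1). Every δ-optimal set therefore has r ≥ 1 − O(ζ) − δ/g − o(1).

Choosing first ζ, then δ, and then T proves the lemma. ∎

### C.2 Proof of Theorem 3

**Necessity.** In any population, the optimal utility is nondecreasing by Theorem 1(a). Let b be the manipulation rate when nobody is served. The optimal utility at α₁ is at least −ℓb. An agent that reaches a revealed approved point acts whatever the system does, so r+m ≥ b at every level. Thus (1) holds in every population, and it is preserved under limits.

**Sufficiency.** Put sⱼ = rⱼ+mⱼ and b = max{0,−u₁/ℓ}. By (1), b ≤ sⱼ for every j. Define

$$\gamma_j=\min\Big\{b,\frac{u_j+\ell b}{g+\ell}\Big\},\qquad \varphi_j=\max\Big\{0,\frac{u_j}{g}-b\Big\}.$$

Both sequences are nonnegative and nondecreasing. Since uⱼ/g ≤ sⱼ, we also have b+φⱼ ≤ sⱼ.

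Assign to each ω ∈ (0,1] the sequence whose j-th pair is

$$\begin{cases}(1,0)&\text{if }\omega\le\gamma_j\ \text{ or }\ b<\omega\le b+\varphi_j,\\ (0,1)&\text{if }\gamma_j<\omega\le b,\\ \mathrm{on}&\text{if }b+\varphi_j<\omega\le s_j,\\ \mathrm{off}&\text{if }\omega>s_j.\end{cases}$$

This sequence is basic, of type (i) if ω ≤ b and of type (ii) otherwise.

Average the j-th pair over ω. Its coordinates sum to sⱼ, and its utility is

$$(g+\ell)\gamma_j-\ell b+g\varphi_j=u_j,$$

as one checks separately for uⱼ ≤ gb and uⱼ > gb. The sum and the utility determine a pair, so the average is (rⱼ,mⱼ).

The assigned sequence is constant on each of finitely many intervals. For an interval of length θ, apply Lemma 1 at scale ⌊θT⌋ with a sufficiently small error. Combine these populations by (F3). A δ-optimal set for the union restricts to an O(δ/θ)-optimal set on that part. Taking δ small and T large proves both sufficiency and the final assertion. ∎

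### C.3 Proof of Corollary 1

**(a)** Necessity is Theorem 1(a). For sufficiency, set

$$u_j=\max\Big\{0,\ \max_{i\le j}\big((g+\ell)r_i-\ell\big)\Big\},\qquad m_j=\frac{gr_j-u_j}{\ell}.$$

The hypothesis and 0 ≤ rⱼ ≤ 1 give uⱼ ≤ grⱼ, so mⱼ ≥ 0. The inequality uⱼ ≥ (g+ℓ)rⱼ − ℓ gives rⱼ+mⱼ ≤ 1. The uⱼ are nonnegative and nondecreasing, so Theorem 3 applies.

**(b)** Let y₁,…,y_k be the desired disparities. Combine populations of type (ii) with J = k+1 as in Section C.2, making ω on at level j exactly when ω ≤ yⱼ. Let one group consist of all agents of type H. By Step 4, its recourse rate is arbitrarily close to yⱼ. In the other group only the types Dᵢ and Uᵢ can take recourse, so its rate is O(ζ). Step 3 gives the stated shares. ∎

### C.4 A Layout for Weak Subsidies

The next two proofs share a layout. Assume p < 1 and λ₁ > ⋯ > λ_k > 1. Choose νᵢ ∈ (λᵢ,λ_{i−1}) for 2 ≤ i ≤ k+1. Choose h̄ with max{1/λ_k, √3/2} < h̄ < 1, and put ρ = √(1−h̄²) < 1/2. The population has these parts:

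- A **crowd** of M agents at (0,−h̄). They can never afford recourse. They reach a boundary point (t,0) exactly when |t| < ρ.
- K **rivals** at (ρ,−h).
- One **ally** at (−ρ+η,−h).
- A **cluster** of N agents of depth ξ, whose targets (t,0) are distinct and satisfy ρ−η < t < ρ.
- **Lures**, which are approved agents directly above the rivals or the ally, at distances of the form νᵢh.
- L approved agents at the **fallback** point F = (0,1/2), which the crowd does not reach.

Call the rivals, the ally and the cluster agents *shallow*. We choose h, then η, then ξ, each positive and sufficiently small, with ξ depending on N. This ensures the following properties.

1. Every shallow agent can afford recourse and reaches F, but is not tempted by F. Indeed, its recourse cost tends to 0, while its distance to F tends to √(ρ²+1/4) < 1.
2. The crowd reaches the targets of the ally and the cluster. It does not reach the rivals' target (ρ+ah,0). It reaches no lure, because the lures have positive height and first coordinate ±ρ when η = 0.
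3. Every cluster target tempts the rivals at every level. For this it suffices that η²+h² < (λ_k h)².
4. Targets and lures near either of the points (±ρ,0) do not tempt agents near the other.
5. No cluster agent is tempted by a lure or by another agent's target. These points all differ from its own target, and ξ can be arbitrarily small.

By (F2) we may assume that the crowd is not served, so its target is never revealed and is disregarded above.

We may also compute as if F were revealed with certainty. With everything else fixed, the utilities and rates of the finitely many sets converge to these idealized values as L → ∞. So for large L, every optimal set is optimal in the idealized problem and has nearly the same rates there.

In the idealized problem, every shallow agent either takes recourse or manipulates. The total utility of a set, minus that of the empty set, is therefore

$$(g+\ell)\,\mathbb E[\text{number taking recourse}]-\ell M\,\Pr[\text{an ally or cluster target is revealed}].\tag{3}$$

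We write c = q(g+ℓ).

### C.5 Proof of Theorem 4

First prescribe any pattern of on and off levels. Take K = 1 and define

$$b_j=2(k-j)+1,\qquad e_j=\begin{cases}b_j-1&\text{if level }j\text{ is on},\\ b_j+1&\text{if level }j\text{ is off},\end{cases}$$

with b_{k+1} = e_{k+1} = 0. Both sequences are nonincreasing.

For each j, put bⱼ−b_{j+1} lures above the rival and eⱼ−e_{j+1} lures above the ally, at distance ν_{j+1}h. At level j, exactly bⱼ lures tempt the rival and exactly eⱼ tempt the ally. Each shallow agent is also tempted by its own target, since the levels are weak.

Suppose the system serves x cluster agents. Let y,z ∈ {0,1} indicate whether it serves the ally and the rival. Then (3) equals

$$cx+c\,y\,q^{e_j}+c\,z\,q^{b_j+x}-\ell M(1-q^{x+y}).$$

This is strictly convex in x, so every optimum has x ∈ {0,N}.

Let N,M → ∞ along integers with cN − ℓM → 0. Such integers exist trivially if c/ℓ is rational, and by Dirichlet's approximation theorem otherwise. Note that Mq^N → 0.

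- If x = 0, then y = 1 gives at most 2c − ℓMp, which is negative for large M. The best value is therefore cq^{bⱼ}.
- If x = N, the best value is cq^{eⱼ} + o(1).

Thus, for large N, every optimal set has x = N at the on levels and x = 0 at the off levels. At an on level the recourse rate is (qN+O(1))/(N+M+2), which tends to r\*. At an off level it tends to 0.

For a general sequence rⱼ ∈ [0,r\*], combine Q such populations with the same N and M by (F3). Make ⌊Qrⱼ/r\*⌋ of them on at level j. Taking Q and then N large proves the theorem. ∎

### C.6 Proof of Theorem 5

Theorem 1 gives all the lower bounds, and (2) gives the claim about p = 1. The zero entries follow by attaining the sequence (r\*,0) in Theorem 4 and the sequence (ℓ/(g+ℓ),0) in Corollary 1(a).

For the last column, take one rejected agent with max{1,λ}·h < 1. Put many approved agents directly above it, at a distance strictly between max{1,λ}·h and 1. Serving the agent is strictly optimal at both levels. We get r′ = 1, while r = q if α is weak and r = 1 otherwise.

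It remains to treat weak α and moderate α′, with p < 1. Use the layout of Section C.4 with k = 2, omitting the ally and the lures. Given M, let N be the least integer with

$$cN-\ell M\ge (g+\ell)/p,$$

and put K = ⌈pN+√N⌉. Then cN − ℓM = O(1) as M → ∞. If x cluster agents and z rivals are served, (3) equals

$$\begin{aligned}&cx+(g+\ell)\,z\,q^{z+x}-\ell M(1-q^x)&&\text{at }\alpha,\\ &(g+\ell)x+(g+\ell)\,z\,q^{x}-\ell M(1-q^x)&&\text{at }\alpha'.\end{aligned}$$

Both expressions are strictly convex in x, so again x ∈ {0,N}.

At α, we have zq^z ≤ q+q²+⋯+q^z < 1/p. So x = 0 gives less than (g+ℓ)/p, while x = N gives at least that much. Every optimal set serves the whole cluster, and at least qN agents take recourse in expectation.

At α′, the choice x = N gives at most

$$(g+\ell)N-\ell M+o(1)=(g+\ell)pN+O(1).$$

The choice x = 0, z = K gives (g+ℓ)K, which is larger for large M. Every optimal set therefore has x = 0, and at most K agents take recourse.

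Hence r′/r ≤ K/(qN), which tends to p/q. ∎

### C.7 Proof of Theorem 6

When d = 1 we have μ = 1, so there are no moderate levels. By Theorem 1(b) and (2), we may assume that both levels are weak and that p < 1.

All targets equal the threshold. If any target is revealed, the n₁ agents of depth below 1 manipulate and nobody takes recourse.

Condition instead on no target being revealed. Let πᵢ be the probability that agent i takes recourse if served, and let vᵢ be the expected increase in its contribution from being served. These numbers do not depend on who else is served. They satisfy gπᵢ ≤ vᵢ ≤ (g+ℓ)πᵢ, and vᵢ is nondecreasing in α.

Put C = ℓn₁ + nu_∅ ≥ 0. For every set S,

$$n\,u(S,\alpha)=-\ell n_1+q^{|S|}\Big(C+\sum_{i\in S}v_i\Big),\qquad n\,r(S,\alpha)=q^{|S|}\sum_{i\in S}\pi_i.$$

Let S and S′ be optimal at α and α′, with sizes s and s′. Let V = Σ_{i∈S} vᵢ and V′ = Σ_{i∈S′} v′ᵢ, where primes refer to α′. By the bounds relating vᵢ and πᵢ, it suffices to show that

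$$q^{s'}V'\ge \tfrac12\,q^sV.\tag{4}$$

**Case s′ ≥ s.** Theorem 1(a) gives q^{s′}(C+V′) ≥ q^s(C+V). Since q^{s′}C ≤ q^sC, inequality (4) follows.

**Case s′ < s and s ≥ 2.** Let v_min be the smallest vᵢ in S, and choose i ∈ S∖S′. Removing the least valuable member of S does not help at α, and adding i to S′ does not help at α′. These two facts give

$$v_{\min}\ge p(C+V),\qquad p(C+V')\ge qv_i'\ge qv_{\min}.$$

Subtracting yields V′ ≥ V − v_min ≥ V/2. Since q^{s′} ≥ q^s, inequality (4) follows.

**Case s = 1 and s′ = 0.** Here u(S,α′) ≥ u(S,α) ≥ u_∅ = u(S′,α′), so S is itself optimal at α′. By (F1), its recourse rate there is at least r. ∎
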